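\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{Sharp Littlewood-Offord theorems for norms and quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\subseteq\R^d$ be a star body with continuous gauge, and let $\PP_R^K(n)$ be the largest probability that a random signed sum of $n$ vectors with $\|v_i\|_K\ge1$ falls in a translate of $RK$. For every fixed $R>0$ we prove that
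\[\PP_R^K(n)=\big(N+O(1/n)\big)\,2^{-n}\binom n{\lfloor n/2\rfloor},\]
where $N$ is the largest number of points that $RK$ shares with a progression $x+2v\Z$, $\|v\|_K\ge1$. This answers a question of Friedland, Giladi and Gu\'edon. We also prove that the exact maximum is attained with all but boundedly many of the vectors equal. For every norm, we find the radii at which Erd\H{o}s's formula holds for large $n$, and we give a closed formula for large $n$ when $R$ has fractional part less than $1/2$. Apart from countably many radii, these results extend to all normed spaces of finite cotype, and the leading term extends to all $p$-normed spaces of finite cotype, $0<p<1$. The cotype assumption is necessary.
\end{abstract}


\maketitle

\section{Introduction}
\subsection{Background}
By a star body in $\R^d$ we mean a set $K=\{x~|~\|x\|_K\le1\}$, where the gauge $\|\cdot\|_K$ is continuous, positively homogeneous, and positive away from the origin. Neither convexity nor symmetry is required. For a list of vectors $V=(v_1,\dots,v_n)$ and independent uniform signs $\eps_1,\dots,\eps_n$, put
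\[X_V=\sum_{i=1}^n\eps_iv_i,\qquad \rho_R^K(X_V)=\sup_x\p\big(X_V\in x+RK\big).\]
The Littlewood-Offord problem is to find
\begin{align}\label{def p}
\PP_R^K(n)=\sup\big\{\rho_R^K(X_V)~\big|~\|v_i\|_K\ge1\text{ for all }i\le n\big\}.
\end{align}
Both suprema are attained, since all the probabilities are multiples of $2^{-n}$.

Let $S(n,s)$ be the sum of the $s$ largest binomial coefficients $\binom nj$. The identity
\begin{align}\label{erdos}
\PP_R^K(n)=2^{-n}S(n,s),\qquad s=\lfloor R\rfloor+1,
\end{align}
was proved by Erd\H{o}s~\cite{Erd45} for $K=[-1,1]$. By a theorem of Kleitman~\cite{Kle70}, it holds for every norm when $R<1$. For the Euclidean ball of a fixed dimension, Frankl and F\"uredi~\cite{FF88} proved~\eqref{erdos} for every $R$, up to a factor $1+o(1)$. Exact equality fails for infinitely many $n$ if $d\ge2$ and $R^2\ge(s-1)^2+1$. Frankl and F\"uredi conjectured that it holds at all other radii for large $n$, and this was proved by Tao and Vu~\cite{TV12}.

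Friedland, Giladi and Gu\'edon~\cite{FGG15} extended to quasi-norms the inverse theorem on which the proof in~\cite{TV12} rests. They noted that the rest of that proof relies on rotation invariance, and in~\cite[Remark~2.1]{FGG15} they raised the following problem.

\medskip
\begin{center}
\emph{Find the sharp behaviour of $\PP_R^K(n)$ when $K$ is not a Euclidean ball.}
\end{center}
\medskip

We solve this problem for every star body in $\R^d$ and every radius. In Section~\ref{sec asym} we give the leading term. For non-convex bodies, the constant $\lfloor R\rfloor+1$ has to be replaced by an arithmetic invariant of $RK$. The proof needs no bound on the dimension, only finite cotype. In Section~\ref{sec exact} we pass from the leading term to the exact value. Section~\ref{sec compare} discusses earlier work, and the proofs occupy Sections~\ref{sec proof asym}--\ref{sec proof norm}.

\subsection*{Notations}
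Throughout, $E\ne\{0\}$ is a real vector space of any dimension, equipped with a $p$-norm $\|\cdot\|$ for some $0<p\le1$. This is a quasi-norm satisfying $\|x+y\|^p\le\|x\|^p+\|y\|^p$. By the Aoki-Rolewicz theorem, every quasi-norm is equivalent to one of this kind. The closed unit ball of $E$ is denoted by $B$, and distances and diameters refer to $\|\cdot\|$.

A \emph{star body in $E$} is a set $K=\{x~|~\|x\|_K\le1\}$, where $\|\cdot\|_K$ is positively homogeneous, uniformly continuous on bounded sets, and equivalent to $\|\cdot\|$. We scale $\|\cdot\|$ so that $\|x\|_K\le\|x\|$. One example is $K=B$. Another is any star body in $\R^d$, for which we may always take $p=1$.

We write $X_I=\sum_{i\in I}\eps_iv_i$ for $I\subseteq[n]=\{1,\dots,n\}$, and $\|X\|_{L_r}=(\E\|X\|^r)^{1/r}$. The space $E$ has \emph{finite cotype} if there are $q,C<\infty$ such that
\[\Big(\sum_i\|v_i\|^q\Big)^{1/q}\le C\|X_V\|_{L_2}\]
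for every finite list $V$. This holds for all finite-dimensional spaces, and for $\ell_r$ and $L_r$ with $0<r<\infty$.

Changing the sign of a vector does not change the law of $X_V$. In~\eqref{def p} we may therefore allow all vectors of the symmetric set
\[T=\big\{v\in E~\big|~\max(\|v\|_K,\|-v\|_K)\ge1\big\}.\]
Finally, let $\beta(n,j)=2^{-n}\binom nj$ and $b_n=\beta(n,\lfloor n/2\rfloor)$. Asymptotic notation refers to $n\to\infty$ with $E$, $K$ and $R$ fixed, and $c,C$ are positive constants independent of $n$.

\section{Statement of the main results}
\subsection{The asymptotic formula}\label{sec asym}
The relevant invariant is
\[N_R^K=\max_{x\in E,\ v\in T}\big|\{j\in\Z~|~x+2jv\in RK\}\big|.\]
If $K$ is convex and symmetric, then $N_R^K=\lfloor R\rfloor+1$. In infinite dimensions a configuration may exist at all radii above $R$ without existing at $R$, and the next definition excludes this.

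\begin{defin}
A finite set $\F\subseteq\Z^m$ \emph{fits} at radius $R$ if there are $x\in E$ and $v_1,\dots,v_m\in T$ such that $x+\sum_ia_iv_i\in RK$ for all $a\in\F$. A radius $R$ is \emph{regular} if every such set that fits at all radii $R'>R$ also fits at $R$.
\end{defin}

\begin{remark}\label{rem regular}
Each $\F$ excludes at most one radius, so all but countably many radii are regular. If $R$ is regular, then $N_{R'}^K=N_R^K$ for some $R'>R$. Indeed, for $R'\le R+1$ only finitely many sets of indices, up to translation, occur in the definition of $N_{R'}^K$.

If $\dim E<\infty$, then every radius is regular. To see this, let $\Phi(x,v_1,\dots,v_m)=(x+\sum_ia_iv_i)_{a\in\F}$. Take solutions at radii decreasing to $R$, and project them along $\ker\Phi$ onto a fixed complement. The projections are bounded, so they have a limit point $y$, and $\Phi(y)\in(RK)^\F$. If the component $v_i$ vanishes on $\ker\Phi$, then that component of $y$ lies in the closed set $T$. Adding a large generic element of $\ker\Phi$ to $y$ puts the remaining components $v_i$ in $T$.
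\end{remark}

The following inverse theorem is what removes the dependence on the dimension. It needs no cotype assumption.

\begin{prop}\label{prop subspace}
Let $V$ be a finite list in a $p$-normed space, and let $t\ge2$. Assume that $X_V$ lies in some set of diameter at most $D$ with probability at least $e^{-t}$. Then there are a subspace $F$ with $\dim F\le C(p)t^2$ and vectors $v_i'\in F$ such that
\[\Big\|\sum_i\eps_i(v_i-v_i')\Big\|_{L_2}\le t^{C(p)}D.\]
\end{prop}

Our first main result is a dichotomy.

\begin{thm}\label{thm asym}
Let $K$ be a star body in a $p$-normed space $E$.
\begin{enumerate}
\item Assume that $E$ has finite cotype, and that $N_{R'}^K=N_R^K$ for some $R'>R$. Then
\begin{align}\label{asym}
\PP_R^K(n)=\big(N_R^K+o(1)\big)b_n.
\end{align}
\item If $E$ does not have finite cotype, then there is $R_0$ such that $\PP_R^K(n)\ge1/2$ for all $R\ge R_0$ and all $n$.
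\end{enumerate}
\end{thm}

The condition on the radius in Part (1) holds for every $R$ if $\dim E<\infty$, or if $K$ is convex and symmetric. Thus the Frankl-F\"uredi theorem holds at all radii in a normed space if and only if the space has finite cotype. For the standard non-convex example, the constant is given by a Riesz energy.

\begin{cor}\label{cor lp}
Let $K$ be the unit ball of $\ell_p$, $0<p<1$, and let
\[\mathcal E_p(N)=\max\Big\{\sum_{i,j=1}^N\mu_i\mu_j|i-j|^p~\Big|~\mu_i\ge0,\ \sum_i\mu_i=1\Big\}.\]
Then~\eqref{asym} holds for every $R>0$, with $N_R^K=\max\{N~|~2^p\mathcal E_p(N)\le R^p\}$.
\end{cor}

For instance, $\mathcal E_p(2)=1/2$. So for $2^{1-1/p}\le R<1$ the constant is at least $2$, whereas it equals $1$ for every norm.

\subsection{Extremal configurations}\label{sec exact}
For exact results we take $p=1$. The body $K$ may still be non-convex, so the next theorem covers every star body in $\R^d$ at every radius.

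\begin{thm}\label{thm exact}
Let $K$ be a star body in a normed space of finite cotype, let $R$ be regular, and let $N=N_R^K$. There is an integer $k$, independent of $n$, with the following properties.
\begin{enumerate}
\item {\bf Almost all vectors are equal:} For every $n$, the maximum $\PP_R^K(n)$ is attained by a list in which all but at most $k$ vectors coincide.
\item {\bf The maximum is a fixed binomial sum:} For each parity there are integers $a_1,\dots,a_{2^kN}$ such that, for all large $n$ of that parity,
\[\PP_R^K(n)=2^{-n}\sum_{i=1}^{2^kN}\binom{n-k}{\lfloor(n-k)/2\rfloor+a_i}.\]
In particular, $\PP_R^K(n)=\big(N+O(1/n)\big)b_n$.
\end{enumerate}
\end{thm}

For norms, this sum can often be identified.

\begin{thm}\label{thm norm}
Let $K$ be the unit ball of a normed space of finite cotype, let $R$ be regular, and let $s=\lfloor R\rfloor+1$. Let $m\ge0$ be the largest integer for which there are vectors $v,w_1,\dots,w_m$ of norm at least $1$ with
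\begin{align}\label{def m}
\big\|(s-1)v\pm w_1\pm\dots\pm w_m\big\|\le R\quad\text{for all choices of signs.}
\end{align}
If $m=0$, or if $R-\lfloor R\rfloor<1/2$, then for all large $n$,
\begin{align}\label{closed}
\PP_R^K(n)=2^{m-n}S(n-m,s).
\end{align}
Moreover, whatever the fractional part of $R$, the identity~\eqref{erdos} holds for all large $n$ if and only if $m=0$.
\end{thm}

\begin{remark}
In $\ell_q$, $2\le q<\infty$, we have $m=\lfloor R^q-(s-1)^q\rfloor$. The upper bound follows by iterating $|a+b|^q+|a-b|^q\ge2|a|^q+2|b|^q$, and distinct basis vectors attain it. By comparison with a slightly larger regular radius,~\eqref{closed} holds in $\ell_q$ for large $n$ whenever $R-\lfloor R\rfloor<1/2$.
\end{remark}

\begin{remark}
Formula~\eqref{closed} does not hold at all radii, even in the plane; see Remark~\ref{rem hexagon}. Our proofs use compactness, and give no explicit bound on $k$ or on how large $n$ must be. We do not prove Theorem~\ref{thm exact} in spaces that are not locally convex.
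\end{remark}

\subsection{Comparison with earlier results}\label{sec compare}
For the Euclidean ball of $\R^d$, Theorem~\ref{thm asym}(1) is the theorem of~\cite{FF88}. For $d\ge2$ the condition $m=0$ reads $R^2<(s-1)^2+1$, so the last assertion of Theorem~\ref{thm norm} extends the theorem of~\cite{TV12} to arbitrary norms. At the remaining radii, Theorems~\ref{thm exact} and~\ref{thm norm} go beyond~\cite{FF88,TV12} already in the Euclidean plane. Particular radii were studied in~\cite{Kle76,GLOS83}. The lower bound in~\eqref{closed} extends the example of~\cite{Kle76,FF88}, which has one vector orthogonal to all the others.

Two recent results are related to Theorem~\ref{thm asym}. Ju\v{s}kevi\v{c}ius and Kurauskas~\cite{JK23} obtained asymptotically sharp bounds for general summands in a fixed finite-dimensional normed space. They measure the sum and the summands at the same scale, which here corresponds to $R<1$. Grebennikov and Kwan~\cite[Theorem~1.6]{GK25} proved the sharp bound $(2+o(1))b_n$ for target sets in convex position in $\R^d$.

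Reducing to vectors near a line by an inequality of Hal\'asz type~\cite{Hal77} is the strategy of~\cite{TV12} and~\cite{JK23}, and we follow it once Proposition~\ref{prop subspace} has lowered the dimension. The first step in the proof of that proposition is a metric version of Odlyzko's lemma~\cite{Odl88}. We use random chains as in Lubell~\cite{Lub66}. Theorem~\ref{thm asym}(2) is a standard multiplicativity argument in the manner of Maurey and Pisier~\cite{MP76}. The potential theory behind Corollary~\ref{cor lp} is classical; see~\cite{Bjo56}.

\section{Proof of Proposition~\ref{prop subspace} and Theorem~\ref{thm asym}}\label{sec proof asym}
We shall use four known results.
\begin{itemize}
\item[(A)] Kahane's inequality in $p$-normed spaces~\cite{Kal81}: $\|X_V\|_{L_r}\le C(p,r)\|X_V\|_{L_2}$ for $r<\infty$. By the Paley-Zygmund inequality, there is therefore $\theta=\theta(p)>0$ such that $\p\big(\|X_V\|\ge\frac12\|X_V\|_{L_2}\big)\ge\theta$.
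\item[(B)] Erd\H{o}s~\cite{Erd45}: a subset of $\{-1,1\}^n$ with no chain of $s+1$ elements, in the coordinatewise order, has at most $S(n,s)$ elements. In particular,~\eqref{erdos} holds for $K=[-1,1]$.
\item[(C)] Kleitman~\cite{Kle70}, see~\cite[\S4]{Bol86}: if $n$ vectors in a normed space have norm greater than $D$, then $X_V$ lies in any given set of diameter at most $D$ with probability at most $b_n$.
\item[(D)] Tao and Vu~\cite[Theorem~1.4]{TV12}: let $V$ be a list in the Euclidean plane such that every line through the origin is at distance at least $r$ from at least $k$ of its vectors. Then $X_V$ lies in any given disc of radius $r$ with probability at most $C/k$, where $C$ is absolute.
\end{itemize}
Since $2X_I$ is a sum of two random vectors distributed as $X_V$, we also have
\begin{align}\label{subsum}
\|X_I\|_{L_2}\le2^{1/p-1}\|X_V\|_{L_2}.
\end{align}
If $\mathcal C=(\mathcal C_0,\dots,\mathcal C_h)$ is a uniformly random maximal chain in $\{-1,1\}^h$, then $\mathcal C_j$ is uniform on the $j$-th layer. Hence, for every $\A\subseteq\{-1,1\}^h$,
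\begin{align}\label{lubell}
\p(\A)=\E\sum_{j:\,\mathcal C_j\in\A}\beta(h,j)\le b_h\,\E|\A\cap\mathcal C|.
\end{align}
Finally, Stirling's formula gives $b_n=\sqrt{2/(\pi n)}\,(1+O(1/n))$ and
\begin{align}\label{stirling}
\beta(n,j)=b_n\Big(1-(1+o(1))\frac{(2j-n)^2}{2n}+O(1/n)\Big)\quad\text{for }|2j-n|=o(\sqrt n).
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop subspace}]
Constants in this proof depend only on $p$. Let $r=\lfloor2t/\theta\rfloor+1$. Call $I\subseteq[n]$ \emph{flat} if $\E\,\dist(X_I,F')^2\le D^2$ for some subspace $F'$ of dimension at most $r$. We claim that there are no $r$ disjoint non-flat sets.

Suppose that $I_1,\dots,I_r$ are such sets. Put $Y_j=X_{I_j}$, and let $J$ be the set of $j$ for which
\[\dist\big(Y_j,\spn\{Y_1,\dots,Y_{j-1}\}\big)>D/2.\]
By (A), applied in a quotient of $E$, we have $j\in J$ with probability at least $\theta$, given $Y_1,\dots,Y_{j-1}$. Thus $\E2^{-|J|}\le(1-\theta/2)^r<e^{-t}$. Multiply the $Y_j$ by new independent signs, which preserves the law of $X_V$, and condition on everything except the new signs indexed by $J$. Two different choices of these signs give sums more than $D$ apart, as one sees from the last index where they differ. So a set of diameter at most $D$ has probability at most $\E2^{-|J|}$, a contradiction.

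Now remove minimal non-flat sets from $[n]$ until the remainder is flat. Each removed set is the union of a flat set and a singleton, and singletons are flat. Hence $[n]$ is partitioned into at most $2r$ flat sets. Let $F$ be the sum of their subspaces, so that $d=\dim F\le2r^2$. The $p$-triangle inequality and~\eqref{subsum}, used in $E/F$, give
\begin{align}\label{near F}
\big(\E\,\dist(X_I,F)^2\big)^{1/2}\le Cr^{1/p}D\quad\text{for every }I\subseteq[n].
\end{align}
By Carath\'eodory's theorem, the convex hull of $B\cap F$ lies in $(d+1)^{1/p-1}B$. John's theorem then gives a Euclidean norm $|\cdot|$ on $F$ with
\begin{align}\label{john}
|y|\le\|y\|\le(d+1)^{1/p}|y|.
\end{align}

It remains to make the approximation linear in the signs. Let $\phi_I$ be a nearest point of $F$ to $X_I$, chosen as an odd function of $(\eps_i)_{i\in I}$, and let $\phi=\phi_{[n]}$. By~\eqref{near F},
\[\E|\phi-\phi_I-\phi_{[n]\setminus I}|^2\le Cr^{2/p}D^2.\]
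Expand $\phi=\sum_A\hat\phi(A)\prod_{i\in A}\eps_i$. By Parseval's identity, the left side is at least the sum of $|\hat\phi(A)|^2$ over the sets $A$ that meet both $I$ and its complement. If $I$ is uniformly random, a set with $|A|\ge2$ does so with probability at least $1/2$. Therefore
\[\sum_{|A|\ge2}|\hat\phi(A)|^2\le Cr^{2/p}D^2.\]
Also $\hat\phi(\emptyset)=0$. The vectors $v_i'=\hat\phi(\{i\})$ now have the required property, by~\eqref{near F} and~\eqref{john}.
\end{proof}

With finite cotype, we can descend from this subspace to a line.

\begin{lem}\label{lem line}
Let $E$ have finite cotype and fix $D$. There is $\alpha>0$ such that the following holds for large $n$. Assume that $\|v_i\|\ge1$ for all $i$, and that $X_V$ lies in a set of diameter at most $D$ with probability at least $\frac12n^{-1/2}$. Then, after sign changes, there are $G\subseteq[n]$ with $|G|\ge n-n^{0.95}$, a vector $e$ with $\|e\|=1$, and numbers $t_i\ge1/2$, $i\in G$, such that:
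\begin{enumerate}
\item $\|v_i-t_ie\|\le n^{-\alpha}$ for all $i\in G$.
\item For every $H\subseteq G$ there is $\mathcal N_H\subseteq\{-1,1\}^H$, of probability at most $1/n$, with the following property. If $\eps\le\eps'$ lie outside $\mathcal N_H$, if $I$ is the set where they differ, and if $\|\sum_{i\in I}v_i\|\le\log n$, then $\|\sum_{i\in I}(v_i-t_ie)\|\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $E$ have cotype $q$, and put $\alpha=\min\{1/(4q),1/20\}$ and $\gamma=\min\{1/100,\alpha p/2\}$. We write $\Lambda$ for any quantity bounded by a fixed power of $\log n$. Apply Proposition~\ref{prop subspace} with $t=\log n$. Give $F$ a Euclidean norm satisfying~\eqref{john}, and set $u_i=v_i-v_i'$.

By cotype, $\sum_i\|u_i\|^q\le\Lambda$, so $\|u_i\|\le n^{-1/(2q)}$ for all but $\Lambda\sqrt n$ indices. For $H\subseteq[n]$, let $\mathcal N_H$ be the event $\|\sum_{i\in H}\eps_iu_i\|>n^\gamma$. By~\eqref{subsum}, (A) with $r=2/\gamma$, and Markov's inequality, $\p(\mathcal N_H)\le1/n$.

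It follows that, with probability at least $\frac14n^{-1/2}$, the sum $\sum_i\eps_iv_i'$ lies in a subset of $F$ of Euclidean diameter at most $Cn^{0.01}$. Fix an orthonormal basis of $F$ and project onto a coordinate plane. Some disc of radius $n^{-0.1}$ then has probability at least $cn^{-0.72}$. By (D), all but at most $n^{0.9}$ of the projected vectors are within $n^{-0.1}$ of one line through the origin.

Let $G$ consist of the indices that are exceptional in no coordinate plane and satisfy $\|u_i\|\le n^{-1/(2q)}$. Then $|G|\ge n-\Lambda n^{0.9}$. Let $z$ have the largest Euclidean length among the $v_i'$, $i\in G$; note that $z\ne0$. For $y=v_i'$ with $i\in G$, all the minors satisfy $|y_az_b-y_bz_a|\le2|z|n^{-0.1}$. By Lagrange's identity, the Euclidean distance from $y$ to $\R z$ is
\[\frac1{|z|}\Big(\sum_{a<b}(y_az_b-y_bz_a)^2\Big)^{1/2}\le\Lambda n^{-0.1}.\]
Put $e=z/\|z\|$, and let $t_ie$ be the orthogonal projection of $v_i'$ onto $\R z$. Part (1) follows. It implies $|t_i|\ge1/2$, and we change signs to make $t_i$ positive, defining $\mathcal N_H$ with the new signs.

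In the situation of Part (2), we have $\|\sum_Iu_i\|\le Cn^\gamma$, and so $\|\sum_Iv_i'\|\le Cn^\gamma$. Projecting onto $\R z$ and using~\eqref{john} gives $|I|/2\le\sum_It_i\le\Lambda n^\gamma$. Hence $|I|\le n^{2\gamma}$, and $\|\sum_I(v_i-t_ie)\|\le n^{2\gamma/p-\alpha}\le1$.
\end{proof}

Assume now the hypotheses of Theorem~\ref{thm asym}(1), and write $N=N_R^K$. Fix $D\ge1$ bounding the diameter of $RK+2^{1/p}B$. By uniform continuity, $RK+\delta_0B\subseteq R'K$ for some $\delta_0\in(0,1]$. Therefore
\begin{align}\label{robust}
\big|\{j\in\Z~|~x+2jv\in RK+\delta_0B\}\big|\le N\quad\text{for all }x\in E,\ v\in T.
\end{align}
Taking $n$ copies of a vector that attains $N_R^K$, we get from~\eqref{stirling} the lower bound
\begin{align}\label{lower}
\PP_R^K(n)\ge Nb_n(1-C/n).
\end{align}

Consider lists $V=V^{(n)}$ in $T$, for an infinite sequence of values of $n$, such that
\[\rho_R^K(X_V)/b_n\longrightarrow\lambda\in[1,\infty].\]
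Lemma~\ref{lem line} provides $G$, $e$ and $t_i$, all depending on $n$. Pass to a subsequence along which the empirical distribution of $(t_i)_{i\in G}$ converges weakly to a probability measure $\nu$ on $[1/2,\infty]$. Let $\bar t\le\infty$ be the mean of $\nu$. Call a number $\tau\in[0,\infty)$ \emph{popular} if, for every $\eta>0$, the number of $i\in[n]$ with $\min_\pm\|v_i\pm\tau e\|\le\eta$ is unbounded along the sequence.

\begin{lem}\label{lem popular}
If $\nu(\{\infty\})=1$, then $\lambda\le1$. If $\tau$ is popular, then $\lambda\le N\tau/\bar t$.
\end{lem}

\begin{proof}
Fix $L\ge0$, and let $\Omega$ be any translate of $[-L,L]e+RK+2^{1/p}B$. Let $H\subseteq G$. Suppose that $\eps\le\eps'$ lie outside $\mathcal N_H$, differ on $I$, and both give $X_H\in\Omega$. Then $2\sum_Iv_i=ue+y$ with $|u|\le2L$ and $\|y\|\le D$. By Lemma~\ref{lem line}(2), for large $n$,
\begin{align}\label{short}
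\sum_{i\in I}t_i\le L+D',\qquad D'=\tfrac12(D^p+2^p)^{1/p}.
\end{align}

If $\nu(\{\infty\})=1$, take $L=0$ and $H=\{i\in G~|~t_i>D'\}$, so that $|H|=n-o(n)$. By~\eqref{short}, the set $\{X_H\in\Omega\}\setminus\mathcal N_H$ is an antichain. Conditioning on the signs outside $H$ gives $\rho_R^K(X_V)\le b_{|H|}+1/n$, which proves the first assertion.

For the second, fix $0<a<\bar t$. Choose $t_*\ge1$ and $a'$ with $a<a'<\int\min(t,t_*)\,d\nu$, and put $\tilde t_i=\min(t_i,t_*)$. We claim that, whenever $H\subseteq G$ and $|H|=n-o(n)$,
\begin{align}\label{segment}
\p(X_H\in\Omega)\le\Big(\frac{L+D'+t_*}{a}+o(1)\Big)b_n,
\end{align}
uniformly over the translates $\Omega$.

Remove $\mathcal N_H$ from the event $\{X_H\in\Omega\}$. Remove also the sign vectors with fewer than $n/3$ negative coordinates, and those for which the average of $\tilde t_i$ over the negative coordinates is below $a'$. Call what remains $\A$. By Hoeffding's inequality, we have removed probability $O(1/n)$.

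Expose a random maximal chain from the bottom until it first enters $\A$, if it ever does. From then on, the negative coordinates are flipped in a uniformly random order $i_1,i_2,\dots$. Let $\zeta$ be the first $j$ with $\tilde t_{i_1}+\dots+\tilde t_{i_j}>L+D'$. By~\eqref{short}, the chain has at most $\zeta$ points in $\A$. Moreover $\zeta\le2(L+D')+1$, so for large $n$ each step up to time $\zeta$ has conditional mean at least $a$. Optional stopping gives $a\,\E\zeta\le L+D'+t_*$, and~\eqref{segment} follows from~\eqref{lubell}.

Now let $\tau$ be popular and fix $m\ge1$. For infinitely many $n$, the list $V$ contains, up to sign, vectors $w_1,\dots,w_m$ within $\delta_0(2m)^{-1/p}$ of $\tau e$. Write $X_V=Y+\sum_{j\le m}\eps_jw_j$ and $\Sigma=\sum_{j\le m}\eps_j$. If $X_V\in x+RK$, then
\begin{align}\label{smooth}
Y+\Sigma w_1\in x+RK+\delta_0B.
\end{align}
The law of $\Sigma$ is symmetric and unimodal. We may thus generate it by choosing a random integer $M\le m+1$, and then a uniform element of $\{-M+1,-M+3,\dots,M-1\}$. Evaluating the largest atom shows that $\E(1/M)=b_m$.

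Given $Y$ and $M$, at most $N$ values of $\Sigma$ satisfy~\eqref{smooth}, by~\eqref{robust}. Since $\|\Sigma(w_1-\tau e)\|\le1$, no value does so unless $Y\in x+[-M\tau,M\tau]e+RK+2^{1/p}B$. Apply~\eqref{segment} with $H$ equal to $G$ minus the indices of the $w_j$, conditioning on the other signs in $Y$. We obtain
\[\lambda\le\E\Big[\frac NM\cdot\frac{M\tau+D'+t_*}a\Big]=\frac{N\tau}a+\frac{N(D'+t_*)}a\,b_m.\]
Let $m\to\infty$, and then $a\to\bar t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm asym}]
\emph{Proof of Part (1).} Take extremal lists along a sequence that realises $\lambda=\limsup\PP_R^K(n)/b_n$. If $\nu(\{\infty\})=1$, then $\lambda\le1\le N$. Otherwise, the least point $\tau$ of the support of $\nu$ is finite and popular, and $\tau\le\bar t$. So $\lambda\le N$ again. Together with~\eqref{lower}, this proves~\eqref{asym}.

\emph{Proof of Part (2).} Let $a(m)$ be the infimum of $\|X_V\|_{L_2}$ over all lists of at least $m$ vectors with $\|v_i\|\ge1$. It is non-decreasing, and positive by~\eqref{subsum}. Split a list of at least $lm$ vectors into $l$ blocks of at least $m$ vectors each. If $l$ is large, then by (A), with probability at least $1/2$, at least $\theta l/2$ of the block sums have quasi-norm at least $a(m)/2$. Multiplying the block sums by new signs and using~\eqref{subsum}, we get
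\[a(lm)\ge c(p)\,a(\lfloor\theta l/2\rfloor)\,a(m).\]
If $a$ is unbounded, we may choose $l$ so that $a(lm)\ge2a(m)$ for all $m$. Then $a(m)\ge cm^\sigma$ for some $\sigma>0$. By~\eqref{subsum}, in any list the $m$-th largest $\|v_i\|$ is at most $Cm^{-\sigma}\|X_V\|_{L_2}$, and so $E$ has finite cotype.

Hence, in the absence of finite cotype, $a$ is bounded. By~\eqref{subsum} and rescaling, for every $n$ there are $n$ vectors in $T$ with $\|X_V\|_{L_2}\le C$. Markov's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm exact}}\label{sec proof exact}
In this section $p=1$, and $D$ and $\delta_0$ are as in Section~\ref{sec proof asym}. Let $P_k(n)$ be the maximum of $\rho_R^K(X_V)$ over lists in $T$ that have at least $n-k$ equal vectors. Note that $P_k(n)$ also satisfies the lower bound~\eqref{lower}. For Part (1), it suffices to show that every infinite set of values of $n$ has an infinite subset on which $\PP_R^K(n)=P_k(n)$ for some fixed $k$. We may therefore pass to subsequences freely.

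Take extremal lists $V$ and translates $S=x+RK$, so that
\[\rho=\p(X_V\in S)=\PP_R^K(n).\]
Define $e$ and $\nu$ as before. By Theorem~\ref{thm asym} and Remark~\ref{rem regular}, $\lambda=N$.

Suppose first that $\nu(\{\infty\})=1$. Then $N=1$ by Lemma~\ref{lem popular}. If some vector $w$ of $V$ has $\|w\|\le D$, then $S-w$ and $S+w$ are disjoint, and their union has diameter at most $3D$. Since $n-o(n)$ vectors have norm greater than $3D$, (C) gives $\rho\le\frac12b_{n-o(n)}$, which is false for large $n$. So all the vectors have norm greater than $D$, and (C) gives $\rho\le b_n\le P_0(n)$, as required.

In the remaining case, Lemma~\ref{lem popular} shows that $\nu$ is a point mass at a finite number $\tau$, and that no smaller number is popular. Note that $\tau\ge1$. Choose $\eta_n\to0$ such that $\|v_i-\tau e\|\le\eta_n$ for $n-o(n)$ indices, and call these indices \emph{tight}. Let $v\in T$ be one of the corresponding vectors. Choose a linear functional $f$ with $f(v)=1$ and $\|f\|=1/\|v\|\le1$. Put $Qy=y-f(y)v$, so that $\|Q\|\le2$. After sign changes, which do not affect the tight indices, $f(v_i)\ge0$ for all $i$. Set
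\[\delta=\frac{\delta_0}{2D+4},\qquad H=\{i~|~\|v_i-v\|\le\delta\},\qquad J=[n]\setminus H,\qquad k=|J|,\qquad h=n-k.\]
Then $k=o(n)$. An ordering $\pi$ of $H$ defines a maximal chain, whose signed sums are
\[Z_j^\pi=\sum_{a\le j}v_{\pi(a)}-\sum_{a>j}v_{\pi(a)},\qquad0\le j\le h.\]

\begin{lem}\label{lem chain}
For every $\pi$, a translate of $RK+4\delta B$ contains $Z_j^\pi$ for at most $N$ values of $j$. The same holds for orderings of any subset of $H$.
\end{lem}

\begin{proof}
We have $f(Z_{j+1}^\pi-Z_j^\pi)\ge1$, so all these values of $j$ are within $D$ of the first one, $j_1$. For each of them, $\|Z_j^\pi-Z_{j_1}^\pi-2(j-j_1)v\|\le2D\delta$. Now apply~\eqref{robust}.
\end{proof}

This gives $\rho\le Nb_h$, a bound that exceeds $Nb_n$ by a factor of about $1+k/(2n)$. The next two lemmas show that, for large $k$, the vectors indexed by $J$ cost more than this gain.

\begin{lem}\label{lem long}
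Let $\delta'=\delta/(4\tau)$. All but boundedly many $i\in J$ satisfy $f(v_i)\ge1+\delta'$.
\end{lem}

\begin{proof}
We first show that, for each $\eta>0$, only boundedly many $i$ satisfy both $f(v_i)\le2$ and $\|Qv_i\|\ge\eta$. Suppose that there are $m$ such indices for infinitely many $n$, where $m$ is a large constant. For large $n$ they are not tight. By cotype, some signed sum $y$ of these $m$ vectors has $\|Qy\|>D+1$. Also $|f(y)|\le2m$.

Let $(Z_j)$ be the sums along a chain formed from the tight indices only. If $Z_j+y$ and $Z_{j'}-y$ lie in one translate of $RK$, then $\|2y+Z_j-Z_{j'}\|\le D$. Applying $f$ gives $|j-j'|\le D+4m$. Applying $Q$ then gives $2\|Qy\|\le2D+o(1)$, which is false. Thus, once the chain and all other signs are fixed, one of the $2^m$ choices of signs for our $m$ vectors gives no point of $S$. Every other choice gives at most $N$ points, by Lemma~\ref{lem chain}. By~\eqref{lubell}, $\rho\le(1-2^{-m})Nb_{n-o(n)}$, contradicting $\lambda=N$.

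Suppose now that unboundedly many $i\in J$ have $f(v_i)<1+\delta'$. For each $\eta\le\delta/2$, unboundedly many of them have $\|Qv_i\|<\eta$. For these,
\[|f(v_i)-1|\,\|v\|\ge\|v_i-v\|-\|Qv_i\|>\delta/2.\]
Since $\|v\|\le2\tau$ for large $n$, this forces $f(v_i)\le1-\delta'$. Hence, for every $\eta>0$, unboundedly many $v_i$ lie within $2\eta$ of the segment $[0,(1-\delta')\tau]e$. By compactness, some number in $[0,(1-\delta')\tau]$ is popular, a contradiction.
\end{proof}

For $\eps\in\{-1,1\}^J$, define
\[W(\eps,\pi)=\big\{j~\big|~Z_j^\pi+X_J(\eps)\in S\big\},\qquad\val(\pi)=2^{-k}\sum_\eps\sum_{j\in W(\eps,\pi)}\beta(h,j).\]
By~\eqref{lubell} and Lemma~\ref{lem chain},
\begin{align}\label{value}
\rho=\E_\pi\val(\pi),\qquad|W(\eps,\pi)|\le N,\qquad\val(\pi)\le Nb_h.
\end{align}
We write $j_0=\lfloor h/2\rfloor$.

\begin{lem}\label{lem bounded}
The number $k=|J|$ is bounded.
\end{lem}

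\begin{proof}
Suppose that $k\to\infty$ along a subsequence. Let $g$ be a standard gaussian variable, and fix $A$ such that $\E\min\{(1+\delta')^2g^2,A\}>1+\delta'$. Put $\ell_j=(2j-h)/\sqrt k$. By~\eqref{stirling} and unimodality, uniformly in $j$,
\begin{align}\label{penalty}
\beta(h,j)\le b_h\Big(1-\frac k{2n}\big(\min\{\ell_j^2,A\}-o(1)\big)\Big).
\end{align}
The average of $|f(v_i)-1|$ over $H$ tends to $0$. By Markov's inequality, all but a proportion $o(1)$ of the orderings therefore satisfy
\[\sum_{|a-h/2|\le\sqrt{Ak}}|f(v_{\pi(a)})-1|=o(\sqrt k).\]
Fix such a $\pi$. Whenever $\ell_j^2\le A$, we have $f(Z_j^\pi-Z_{j_0}^\pi)=\sqrt k\,(\ell_j+o(1))$. Put
\[\xi(\eps)=f\big(X_J(\eps)+Z_{j_0}^\pi-x\big)/\sqrt k.\]
If $j\in W(\eps,\pi)$, then $|f(Z_j^\pi+X_J(\eps)-x)|\le D$, so either $\ell_j^2>A$ or $\ell_j=-\xi(\eps)+o(1)$. In both cases,
\begin{align}\label{level}
\min\{\ell_j^2,A\}\ge\min\{\xi(\eps)^2,A\}-o(1).
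\end{align}
Apply (B) to the $k-O(1)$ numbers $f(v_i)\ge1+\delta'$ given by Lemma~\ref{lem long}. Together with the de Moivre-Laplace theorem, it shows that for every fixed $u>0$, uniformly in $\pi$,
\[\p_\eps(|\xi|\le u)\le\p\big((1+\delta')|g|\le u\big)+o(1).\]
Integrating, we get $\E_\eps\min\{\xi^2,A\}\ge1+\delta'$ for large $n$. Now~\eqref{value},~\eqref{penalty} and~\eqref{level} give
\[\rho\le Nb_h\Big(1-(1+\delta'-o(1))\frac k{2n}\Big)=Nb_n\Big(1-(\delta'-o(1))\frac k{2n}\Big).\]
This contradicts~\eqref{lower}.
\end{proof}

It remains to replace the vectors indexed by $H$ with equal vectors, at no loss.

\begin{proof}[Proof of Theorem~\ref{thm exact}]
\emph{Proof of Part (1).} By Lemma~\ref{lem bounded}, we may assume that $k$ is constant. We show that $\rho\le P_k(n)$ for large $n$. Call $\pi$ \emph{full} if $|W(\eps,\pi)|=N$ for all $\eps$, and \emph{excessive} if $\val(\pi)>P_k(n)$. Since $b_h=b_n(1+O(1/n))$, the lower bound~\eqref{lower} for $P_k(n)$ gives
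\begin{align}
\val(\pi)&\le Nb_h\le P_k(n)+Cb_n/n&&\text{for every }\pi,\label{gain}\\
\val(\pi)&\le(N-2^{-k})b_h\le P_k(n)-2^{-k-1}b_n&&\text{if $\pi$ is not full.}\label{loss}
\end{align}
So an excessive ordering is full. Moreover, each term of its value satisfies $\beta(h,j)\ge b_h-2^kCb_n/n$. By~\eqref{stirling} and unimodality, there is an integer $L\ge1$, independent of $n$, such that all these $j$ satisfy $|j-j_0|\le L$.

Define the \emph{pattern} of $\pi$ to be
\[\F(\pi)=\big\{(2(j-j_0),\eps)~\big|~j\in W(\eps,\pi)\big\}\subseteq\Z^{1+k}.\]
It determines the value:
\begin{align}\label{pattern}
\val(\pi)=2^{-n}\sum_{(2a,\eps)\in\F(\pi)}\binom h{j_0+a}.
\end{align}
If $\F(\pi)$ fits at radius $R$, with vectors $v^*,w_1^*,\dots,w_k^*$, then the list formed by $h$ copies of $v^*$ and the $w_i^*$ shows that $\val(\pi)\le P_k(n)$.

The patterns of excessive orderings lie in the finite set $\{-2L,\dots,2L\}\times\{-1,1\}^k$. By regularity, there is $R'>R$ such that every subset of this set that fits at $R'$ also fits at $R$. Call the positions $j_0-L+1,\dots,j_0+L$ \emph{central}. If all central positions of $\pi$ hold tight indices, then
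\[\big\|Z_j^\pi-Z_{j_0}^\pi-2(j-j_0)v\big\|=o(1)\quad\text{for }|j-j_0|\le L.\]
If such a $\pi$ were excessive, with $n$ large, its pattern would fit at $R'$, hence at $R$, which is impossible. Thus every excessive ordering has a non-tight index in a central position.

Next, suppose that $\pi$ and $\pi'$ differ by a transposition. Then $\|Z_j^\pi-Z_j^{\pi'}\|\le4\delta$ for all $j$, and Lemma~\ref{lem chain} gives $|W(\eps,\pi)\cup W(\eps,\pi')|\le N$. Consequently, if both orderings are full, they have the same pattern.

Let $\pi_0$ be a uniformly random ordering. For $a=1,\dots,2L$, form $\pi_a$ from $\pi_{a-1}$ by exchanging the entry in the $a$-th central position with the entry in an independent, uniformly random position. Each $\pi_a$ is uniformly distributed. Whatever $\pi_0$ is, with probability $1-o(1)$ the random positions are distinct, are not central, and hold tight indices of $\pi_0$. In that event, $\pi_{2L}$ is not excessive. If also $\pi_0$ is excessive, then one of $\pi_1,\dots,\pi_{2L}$ is not full, by the preceding paragraph. Hence, for large $n$,
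\[\tfrac12\,\p(\pi\text{ is excessive})\le2L\,\p(\pi\text{ is not full}).\]
Combining this with~\eqref{value},~\eqref{gain} and~\eqref{loss}, we find that for large $n$,
\[\rho-P_k(n)\le\Big(\frac{4LC}n-2^{-k-1}\Big)b_n\,\p(\pi\text{ is not full})\le0.\]

\emph{Proof of Part (2).} Fix $k$ as in Part (1), and put $h=n-k$. Take an extremal list with $h$ equal vectors, and let $H$ index these vectors. All orderings of $H$ now have the same pattern. For large $n$, the computation following~\eqref{loss} shows that this pattern has $N$ elements for each $\eps$, and that its first coordinates are bounded independently of $n$. Conversely, each pattern that fits at $R$ gives the lower bound~\eqref{pattern} for $\PP_R^K(n)$.

Thus, for large $n$, $\PP_R^K(n)$ is the maximum of a fixed finite family of sums~\eqref{pattern}, each with $2^kN$ terms. On each parity class, the ratio of such a sum to $b_h$ is a rational function of $n$. One of finitely many rational functions is eventually the largest, which proves the formula. The last assertion follows from~\eqref{stirling}.
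\end{proof}

\section{Proof of Theorem~\ref{thm norm} and Corollary~\ref{cor lp}}\label{sec proof norm}

\begin{proof}[Proof of Theorem~\ref{thm norm}]
For a vector $v$ with $\|v\|\ge1$, consider the symmetric convex set
\[K_v=\big\{y~\big|~\|y+(s-1)v\|\le R\text{ and }\|y-(s-1)v\|\le R\big\}.\]
Condition~\eqref{def m} says that all signed sums of the $w_i$ lie in $K_v\subseteq RK$. So $m$ is finite, by cotype. Take $w_1,\dots,w_m$ together with $n-m$ copies of $v$. A ball of radius $R$ centred at a suitable multiple of $v$ contains $X_V$ whenever the sum of the signs of those copies takes one of its $s$ most likely values. Hence
\begin{align}\label{lower m}
\PP_R^K(n)\ge2^{m-n}S(n-m,s).
\end{align}
The sequence $2^{-n}S(n,s)$ is non-increasing and tends to $0$. So if $m\ge1$, then~\eqref{lower m} shows that~\eqref{erdos} fails for infinitely many $n$.

It remains to prove the upper bound in~\eqref{closed}. By Theorem~\ref{thm exact}, we may take an extremal list consisting of $n-k$ copies of a vector $v$ and of $w_1,\dots,w_k$, with target $x+RK$. Let $\Sigma$ be the sum of the signs of the copies of $v$, and let $\eps\in\{-1,1\}^k$ be the other signs. As shown in the proof of Theorem~\ref{thm exact}(2), for large $n$ and every $\eps$, exactly $s$ values of $\Sigma$ put $X_V$ in the target. By convexity, they are consecutive. So there are integers $c(\eps)$, all of the same parity, such that $X_V\in x+RK$ exactly when $|\Sigma-c(\eps)|\le s-1$. In particular,
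\[y(\eps)=c(\eps)v+\sum_i\eps_iw_i-x\in K_v.\]

Let $\partial_ic$ be half the change in $c$ when $\eps_i$ goes from $-1$ to $1$. It is integer valued. Taking half the corresponding change in $y$ shows that its values lie in the interval
\[I_i=\{a\in\R~|~w_i+av\in K_v\}.\]
If $m=0$, then $0\notin I_i$. In general, for $a,a'\in I_i$ we have $\frac12(a-a')v\in K_v$, so $|a-a'|\le2(R-s+1)$. Thus, if $R-\lfloor R\rfloor<1/2$, then $I_i$ contains at most one integer. In both cases, $\partial_ic$ is identically zero, always positive, or always negative.

Let $J_0$ be the set of $i$ with $\partial_ic\equiv0$. If $\eps'$ is obtained from $\eps$ by reversing the signs in $J_0$, then
\[\sum_{i\in J_0}\eps_iw_i=\tfrac12\big(y(\eps)-y(\eps')\big)\in K_v.\]
Hence $|J_0|\le m$. Change the signs of the other $w_i$ so that $\partial_ic\le-1$ for $i\notin J_0$, and condition on the signs in $J_0$. Raising any remaining sign increases $\Sigma-c(\eps)$ by at least $2$. So the event $|\Sigma-c(\eps)|\le s-1$ contains no chain of $s+1$ elements. By (B),
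\[\PP_R^K(n)\le2^{|J_0|-n}S(n-|J_0|,s)\le2^{m-n}S(n-m,s).\qedhere\]
\end{proof}

\begin{remark}\label{rem hexagon}
Some restriction on $R$ is needed in~\eqref{closed}. Give the plane $y_1+y_2+y_3=0$ the maximum norm, whose unit ball is a regular hexagon, and let $R=35/6$, so that $s=6$. On this plane $|y_1|+|y_2|+|y_3|=2\|y\|$. Summing~\eqref{def m} over the three coordinates, with the worst signs for each, gives $2(5+m)\le3R$. Thus $m\le3$.

For large odd $n$, take $n-4$ copies of $v=(1,-\frac12,-\frac12)$, and two copies each of $w=(\frac13,-1,\frac23)$ and $w'=(\frac13,\frac23,-1)$. Here $K_v$ is given by $|y_1|\le\frac56$ and $|y_2|,|y_3|\le\frac{10}3$. It contains all signed sums of $w,w,w',w'$ other than $\pm2(w+w')$, and it contains $2(w+w')-2v$. With $p_a=\p(|\Sigma-a|\le5)$, we have $p_2<p_0$, and therefore
\[\PP_R^K(n)\ge\tfrac78p_0+\tfrac18p_2>\tfrac12p_0+\tfrac12p_2=2^{3-n}S(n-3,6)\ge2^{m-n}S(n-m,6).\]
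\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor lp}]
Let $\mu$ attain $\mathcal E=\mathcal E_p(N)$, and put $U(z)=\sum_j\mu_j|z-j|^p$. Maximality gives $U(i)\le\mathcal E$ for $1\le i\le N$, with equality on the support of $\mu$. The function $U$ is concave between consecutive points of the support, and increases away from the convex hull of the support. Hence $U(i)=\mathcal E$ for all $1\le i\le N$.

Let $v=(\mu_i^{1/p})_{i\le N}$ and $x=(-2i\mu_i^{1/p})_{i\le N}$. Then $\|v\|=1$, and $\|x+2jv\|^p=2^pU(j)=2^p\mathcal E$ for $1\le j\le N$. So $N_R^K\ge N$ if $2^p\mathcal E\le R^p$.

Conversely, let $a_1<\dots<a_N$ be integers. By the same concavity, $z\mapsto\sum_j\mu_j|z-a_j|^p$ attains its minimum at some $a_i$, where it is at least $U(i)=\mathcal E$. Applying this in each coordinate gives, for all $x,v\in\ell_p$,
\[\sum_j\mu_j\|x+2a_jv\|^p\ge2^p\mathcal E\|v\|^p.\]
So $N_R^K\ge N$ only if $2^p\mathcal E\le R^p$. The resulting formula for $N_R^K$ is right-continuous in $R$, and therefore Theorem~\ref{thm asym}(1) applies at every radius.
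\end{proof}

\end{document}
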